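# Triangle reductions and bicriteria lower bounds for the metric quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

Li, Pardalos, Ramakrishnan and Resende derived lower bounds for the quadratic assignment problem from partitions of the flow and distance matrices. We enlarge their class by allowing reductions on triples of facilities. The best bound in the larger class is computable in polynomial time. For nonnegative flows and arbitrary metric distances, we prove that some placement with $O(\log^3n)$ facilities per location costs at most $O(\log^3n)$ times this bound. For the partition bounds, the product of these two factors can be of order $n$. We also strengthen the hardness theorem of the same authors. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time bound has such a guarantee with only $(\log n)^{1-\varepsilon}$ facilities per location.

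**Keywords:** Quadratic assignment problem, Gilmore–Lawler bound, reduction, bicriteria approximation.

## 1. Introduction

Let $A=(a_{ik})$ and $B=(b_{jl})$ be $n\times n$ matrices of flows and distances, with $n\ge3$. A map $p$ from the facilities $[n]=\{1,\dots,n\}$ to the locations $[n]$ has cost

$$f(p)=\sum_{i,k}a_{ik}b_{p(i)p(k)}.$$

The quadratic assignment problem (QAP) asks for the minimum $f^*$ of $f$ over the set $\Pi$ of permutations. We call an instance *metric* if $A$ is nonnegative and $B$ is a metric, with zero distances allowed.

Li, Pardalos, Ramakrishnan and Resende [19] proved two theorems about the Gilmore–Lawler bound (GLB). Their theorem 4.1 extends GLB to a class of lower bounds, one for each partition $A=A_1+A_2$, $B=B_1+B_2$. It gives no estimate of their quality. Their theorem 3.1 says that deciding whether $\mathrm{GLB}=f^*$ is NP-complete. We strengthen both theorems.

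Even for metric instances, $f^*$ cannot be approximated within a constant factor unless P = NP [23]. As in graph partitioning, we therefore measure quality by two parameters. Let $f^*_\rho$ be the least cost of a map that puts at most $\rho$ facilities at each location. A bound LB is *$(\alpha,\rho)$-accurate* if

$$f^*_\rho/\alpha\ \le\ \mathrm{LB}\ \le\ f^*.$$

Thus LB is valid for the original problem, and it is within a factor $\alpha$ of the cost of a placement that may share locations. We prove the following.

- There is a polynomial-time bound that dominates all the bounds of [19] and is $(O(\log^3n),O(\log^3n))$-accurate on every metric instance (theorem 4.1). We know of no earlier polynomial-time guarantee for general metric instances with both parameters polylogarithmic.
- For every constant $\rho$, it is NP-hard to distinguish $f^*=\mathrm{GLB}$ from $f^*_\rho>2^n\,\mathrm{GLB}$ on metric instances. If NP has no randomized quasi-polynomial algorithms, the problem remains intractable for $\rho=(\log n)^{1-\varepsilon}$ (theorem 3.1).
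- For $\rho\le n/2$, the bounds of [19] require $\alpha\rho=\Omega(n)$, however the partition is chosen (theorem 5.1).

Section 2 reviews earlier work, and section 3 proves the hardness result. Section 4 defines and analyzes the new bounds, and section 5 compares them with the earlier ones. We write $\log$ for the binary logarithm.

## 2. Previous lower bounds for the QAP

### 2.1. GILMORE–LAWLER AND PARTITION BOUNDS

For an array $c=(c_{ik}(j,l))$, define

$$g_{ij}=\min_{p\in\Pi,\ p(i)=j}\ \sum_k c_{ik}(j,p(k)),\qquad \mathrm{GL}(c)=\min_{p\in\Pi}\sum_i g_{ip(i)}.$$

Then

$$\mathrm{GL}(c)\le\sum_{i,k}c_{ik}(p(i),p(k))\quad\text{for all }p\in\Pi. \tag{2.1}$$

From now on $c_{ik}(j,l)=a_{ik}b_{jl}$, so that $\mathrm{GL}(c)=\mathrm{GLB}$ [10,18].

A *pair reduction* is an array $r$ with $r_{ii}=0$ and $r_{ik}(j,l)=-r_{ki}(l,j)$. Subtracting it from $c$ changes the cost of no permutation. The bound of [19, theorem 4.1] equals $\mathrm{GL}(c-r)$ for the pair reduction given, for $i\ne k$, by

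$$r_{ik}(j,l)=s_{ik}(j,l)-s_{ki}(l,j),\qquad s_{ik}(j,l)=a_{ik}b_{jl}-a^{(1)}_{ik}b^{(1)}_{jl}. \tag{2.2}$$

This follows by substituting $A_2=A-A_1$ and $B_2=B-B_1$ in formula (4.1) of that paper.

### 2.2. LINEAR AND SEMIDEFINITE BOUNDS

Optimizing over all pair reductions gives the linear program of Adams and Johnson [2]. Stronger bounds come from the second level of the reformulation–linearization technique (RLT2) [1] and from semidefinite programming [13,27]. Karisch and Rendl [14] used triangle decompositions to improve bounds for grid distances.

Our linear program is a relaxation of RLT2. The contribution of theorem 4.1 is the guarantee, which therefore also holds for RLT2.

### 2.3. BOUNDS WITH GUARANTEES

Additive guarantees are known for bounded data [4,8], and a ratio $O(\sqrt n)$ is known for nonnegative maximization [21]. For metric minimization there are results for special flow graphs [12] and for grids [25]. Bicriteria results cover equidistant clusters of unequal sizes [17,20] and regular hierarchies [11].

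Andrews et al. [3] studied capacitated metric labeling, which also has linear costs. They obtained a logarithmic ratio when the number of labels is fixed. They also showed, under a complexity assumption, that a finite ratio requires capacities to be exceeded by nearly the square root of the logarithm of the number of labels.

Bansal et al. [5] map trees of depth $d$ into a network with small congestion in time $n^{O(d)}$, by conditioning on the positions of all ancestors. Together with tree decompositions of the flow graph [24], this suggests a quasi-polynomial approach to our problem. The weights of section 4.2 replace this repeated conditioning, and they need joint distributions of only three facilities.

## 3. Sharing locations is unavoidable

**THEOREM 3.1**

Consider metric instances with integer data and $\mathrm{GLB}>0$, in which $B$ is an ultrametric. Consider the problem of distinguishing $f^*=\mathrm{GLB}$ from $f^*_\rho>2^n\,\mathrm{GLB}$.

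(a) The problem is NP-hard for every constant $\rho\ge1$.

(b) For fixed $0<\varepsilon<1$ and $\rho=(\log n)^{1-\varepsilon}$, it has no polynomial-time algorithm unless NP has bounded-error randomized algorithms of quasi-polynomial running time.

We reduce from graph coloring. The use of monochromatic cliques, and their amplification by graph products, come from work on vector scheduling by Chekuri and Khanna [7] and Sandeep [26]. Here the different resources must be encoded by distances alone, and GLB must be exactly tight in the positive case.

**LEMMA 3.1**

Let $G$ be a graph with $N$ vertices and at least one edge. Let $2\le m\le N$ and $t\ge1$ be integers, and put $R=2^t$. One can construct an instance as in theorem 3.1, in time polynomial in its size $n$, such that $\log n=O(t^2R\log N)$ and:

1. if $\chi(G)\le m$, then $f^*=\mathrm{GLB}$;
2. if $\chi(G)>m^t$, then $f^*_\rho>2^n\,\mathrm{GLB}$ for all $1\le\rho<R$.

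*Proof*

Put $K=m^t\ge R$. Let $H$ be the graph on $V(G)^t$ in which two tuples are adjacent if their first differing coordinates are adjacent in $G$. In case 1, $\chi(H)\le K$.

In case 2, every $K$-coloring of $H$ has a monochromatic clique of size $2^t$. To see this, keep $K$ fixed and use induction on the length of the tuples. For each $v\in V(G)$, the tuples starting with $v$ contain a monochromatic clique of size $2^{t-1}$. Give $v$ its color. Since $\chi(G)>K$, two adjacent vertices get the same color, and the union of their cliques is as required.

Call the $R$-cliques of $H$ *types*. There is at least one type, and there are at most $N^{tR}$. Let $q=2\lceil tR\log N\rceil$. Give each type $\kappa$ a word $e(\kappa)\in\{0,1\}^q$, consisting of a distinct string followed by its complement. For $\kappa\ne\kappa'$ there is then an $s$ with $e_s(\kappa)=1$ and $e_s(\kappa')=0$.

A *block* of type $\kappa$ is a set of $R^{q+1}$ points with nested partitions. Its cells at level $s=1,\dots,q$ have size $R^{s+e_s(\kappa)}$, and its only cell at level $q+1$ is the whole block.

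The locations form $K$ *machines*, each containing one block of every type. This determines $n$. The machines are the cells at level $q+2$, and the set of all locations is the cell at level $q+3$.

For each vertex $v$ of $H$, create a *job* of facilities, with one block for each type containing $v$. The jobs are the facility cells at level $q+2$. Each type occurs in $R\le K$ jobs, so we can pad to $n$ facilities with facilities of zero flow.

The *level* of a pair of distinct points is the first level at which they share a cell. Put $Z=2^nn^2$. Locations at level $s$ have distance $Z^s$. Facilities of one job at level $s$ have flow $Z^{q+2-s}$. All other flows are zero. The claims about size and running time follow.

Let $F$ be $Z^{q+2}$ times the number of ordered pairs of distinct facilities in a common job. Call such a pair *stretched* if its locations have a higher level than it has. One stretched pair costs at least $Z^{q+3}>2^nF$.

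We claim that $\mathrm{GLB}=F$. Suppose that facility $i$ and location $j$ lie in blocks of the same type. Pairing decreasing flows with increasing distances then matches equal levels, because a job is no larger than a machine. So $g_{ij}$ is $Z^{q+2}$ times the number of other facilities in the job of $i$. If the types differ, some cell of $i$ is larger than the cell of $j$ at the same level. A pair containing $i$ must then be stretched, and $g_{ij}>F$. A type-preserving assignment exists, so the claim follows.

In case 1, assign jobs to machines by a proper coloring of $H$. Each machine receives at most one block of each type. Placing the blocks cell by cell gives a permutation of cost $F$.

In case 2, suppose that a map puts fewer than $R$ facilities at each location and stretches no pair. Then every facility cell goes into a location cell of the same level. Each block goes into a block of its own type, since otherwise $R^{s+1}$ facilities would occupy at most $R^s$ locations for some $s$. The assignment of jobs to machines is a $K$-coloring of $H$, with empty jobs colored arbitrarily. It has a monochromatic $R$-clique $\kappa$. Hence $R$ blocks of type $\kappa$ go into one block of locations, a contradiction. □

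*Proof of theorem 3.1*

(a) For every $\eta>0$, it is NP-hard to distinguish $\chi(G)\le N^\eta$ from $\chi(G)\ge N^{1-\eta}$ [28]. Apply the lemma with a constant $t$ such that $2^t>\rho$, with $\eta=1/(t+2)$ and $m=\lfloor N^\eta\rfloor$.

(b) For some $\gamma>0$, Khot [15] gives a randomized quasi-polynomial reduction from satisfiability to distinguishing $\chi(G)\le2^{(\log N)^{1-\gamma}}$ from $\chi(G)\ge N/2^{(\log N)^{1-\gamma}}$. Take

$$m=\lfloor2^{(\log N)^{1-\gamma}}\rfloor,\qquad t=\lceil(2/\varepsilon)\log\log N\rceil.$$

Then $m^t=N^{o(1)}$, and $n$ is quasi-polynomial in $N$. Also $\log n=O(t^2R^{1+\varepsilon/2})$, so $(\log n)^{1-\varepsilon}<R$ for large $N$. The lemma applies. □

**COROLLARY 3.1**

Unless P = NP, no polynomial-time bound is $(2^n,\rho)$-accurate on all metric instances for a constant $\rho$. Under the assumption in theorem 3.1(b), the same holds for $\rho=(\log n)^{1-\varepsilon}$.

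*Proof*

Such a bound would be at most GLB in the first case of the theorem and greater than GLB in the second. □

## 4. The new lower bounds

Let $T$ be a set of three facilities. A *triangle term* on $T$ is an array $r^T$ such that $r^T_{ik}=0$ unless $i,k$ are distinct members of $T$, and

$$\sum_{i,k\in T}r^T_{ik}(q(i),q(k))\ge0\quad\text{for every injection }q:T\to[n].$$

A *triangle reduction* is a sum of triangle terms. The triangle reduction bound is

$$\mathrm{TRB}=\max\{\mathrm{GL}(c-r):\ r\text{ is a triangle reduction}\}.$$

**THEOREM 4.1**

(a) For all rational $A$ and $B$, we have $\mathrm{TRB}\le f^*$, and TRB is at least every bound of [19, theorem 4.1]. Both TRB and an optimal reduction can be computed in polynomial time.

(b) There is an absolute constant $C_0$ such that every metric instance has a map $p$ with at most $C_0\log^3n$ facilities per location and

$$f(p)\le C_0\log^3n\cdot\mathrm{TRB}.$$

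A randomized algorithm with expected polynomial running time finds such a map with probability at least $1/2$.

Part (a) is proved in section 4.1, and part (b) in sections 4.2–4.4.

### 4.1. THE OPTIMAL REDUCTION

*Proof of theorem 4.1(a)*

A triangle reduction has a nonnegative sum on every permutation, so (2.1) gives $\mathrm{GL}(c-r)\le f^*$. The part of a pair reduction belonging to $\{i,k\}$ is a triangle term on any triple containing $i$ and $k$. Thus the reductions (2.2) are included.

Let $Q$ be the polytope of pairs $(x,y)$ with the following properties. The matrix $x$ is doubly stochastic. For each $(i,j)$, the matrix $(y_{ik}(j,l))_{k,l}$ is nonnegative, has all row and column sums equal to $x_{ij}$, and satisfies $y_{ii}(j,j)=x_{ij}$. Birkhoff's theorem gives

$$\mathrm{GL}(c-r)=\min_{(x,y)\in Q}\langle c-r,y\rangle. \tag{4.1}$$

By Farkas' lemma, $\langle r^T,y\rangle\ge0$ for all triangle terms on $T$ exactly when the arrays $y_{ik}$, for distinct $i,k\in T$, are the marginals of a nonnegative measure $\mu_T$ on the injections $T\to[n]$. Linear programming duality now gives

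$$\mathrm{TRB}=\min\{\langle c,y\rangle:\ (x,y)\in Q,\ \text{such a }\mu_T\text{ exists for every }T\}. \tag{4.2}$$

This is a feasible, bounded linear program with $O(n^6)$ variables. Its optimal dual multipliers give $r$. □

Fix an optimal solution of (4.2). Each $\mu_T$ has total mass 1, and these distributions agree on common facilities. We write $\mu(\cdot)$ for the probability of an event involving at most three facilities. For a set $D$ of locations, "$k\in D$" is the event that $k$ is placed in $D$. The column sums in $Q$ give, for every facility $i$, location $l$ and set $C$ of locations,

$$\sum_k\mu(k\in\{l\},\ i\in C)=\mu(i\in C). \tag{4.3}$$

The symbols $\mathbb P$ and $\mathbb E$ will refer to the randomness of our algorithm.

### 4.2. ANCHORS AND WEIGHTS

We use two standard facts about a metric $d$ on at most $n$ points, with zero distances allowed. Both random objects can be sampled in polynomial time.

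**(F1)** [9] There is a random rooted tree whose leaves are the points and whose internal nodes have at least two children, with labels $\Delta(C)\ge0$ on its nodes. The label of a child is at most half that of its parent. If $j\vee l$ is the lowest common ancestor of $j$ and $l$, then $d(j,l)\le\Delta(j\vee l)$ and $\mathbb E\Delta(j\vee l)=O(\log n)\,d(j,l)$.

**(F2)** [6] For every $\delta>0$, there is a random partition into parts of diameter at most $\delta$ that separates any two points $u,v$ with probability $O(\log n)\,d(u,v)/\delta$.

Apply (F1) to $B$, and identify each node with its set of leaves. There are fewer than $2n$ nodes. For a node $D$, put

$$d_D(k,k')=\mu(\text{exactly one of }k,k'\text{ is in }D).$$

On the facilities $k$ with $\mu(k\in D)>0$, define

$$J_D(k,k')=\frac{d_D(k,k')}{\mu(k\in D\text{ or }k'\in D)}.$$

This is the Jaccard distance between events, which satisfies the triangle inequality in any probability space [22]. Any three facilities have a joint distribution, so $J_D$ is a metric.

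Put $h=\lceil2\log n\rceil+4$ and $\delta=1/(8h)$. An *anchor* is a pair $(i,C)$ of a facility and a node with $\mu(i\in C)>0$. For a list $\Lambda=((i_1,C_1),\dots,(i_t,C_t))$ of $t\le h$ anchors, define

$$w_\Lambda(k,D)=\Big[\big(\tfrac14+2t\delta\big)\,\mu(k\in D)-\sum_{s=1}^t\mu(k\in D,\ i_s\notin C_s)\Big]_+ , \tag{4.4}$$

$$\tau(\Lambda)=\tfrac18\,\delta\,\mu(i_t\in C_t).$$

Here $[z]_+=\max(z,0)$. The weight (4.4) stands in for the probability that $k\in D$ and all the anchor events occur, which the linear program does not provide.

**LEMMA 4.1**

(a) For an internal node $C$, we have $w_\Lambda(k,C)\le\sum_Dw_\Lambda(k,D)$, where $D$ runs over the children of $C$.

(b) $|w_\Lambda(k,D)-w_\Lambda(k',D)|\le(h+1)\,d_D(k,k')$.

(c) $w_\Lambda(k,D)\le\frac12\mu(k\in D)$, and $w_\Lambda(k,D)\le\mu(k\in D,\ i_s\in C_s)$ for every $s$.

(d) Suppose that $t<h$, $w_\Lambda(k,D)>0$ and $J_D(k,i)\le\delta$. If $\Lambda'$ is $\Lambda$ followed by $(i,D)$, then

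$$w_{\Lambda'}(k,D)\ge w_\Lambda(k,D)+4\tau(\Lambda').$$

*Proof*

The expression inside the brackets in (4.4) is additive in $D$, which gives (a).

The coefficient $\frac14+2t\delta$ is at most $\frac12$. Replacing $k$ by $k'$ changes each of the $t+1$ terms by at most $d_D(k,k')$, as the joint distribution of $k,k',i_s$ shows. This gives (b). For (c), drop all the subtracted terms, or all but the $s$th.

For (d), the hypothesis $J_D(k,i)\le\delta$ implies

$$\mu(k\in D,\ i\in D)\ge(1-\delta)\max\{\mu(k\in D),\,\mu(i\in D)\}.$$

The new subtracted term is therefore at most $\delta\mu(k\in D)$, while the first term grows by $2\delta\mu(k\in D)$. The net gain is at least $\delta\mu(k\in D)\ge\delta(1-\delta)\mu(i\in D)\ge4\tau(\Lambda')$. □

### 4.3. CONSTRUCTING THE PLACEMENT

Facilities descend the tree in *batches*. A batch consists of a set of facilities, a node and a list of anchors. Initially all facilities form one batch at the root $[n]$, with the single anchor $(1,[n])$. A batch at a leaf $\{l\}$ places all its members at $l$.

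A batch at an internal node $C$ with list $\Lambda$ is processed as follows, using fresh randomness. Write $\tau=\tau(\Lambda)$ and $\sigma(w)=\min\{w,\,2[w-\tau]_+\}$.

**(S1)** For each child $D$ of $C$, apply (F2) to $J_D$ with diameter $\delta$. Choose a representative in each part.

**(S2)** Form the options *keep* $D$ and *renew* $(i,D)$, for all children $D$ and all representatives $i$ for $D$. Let $k$ be a member of the batch, and write $w=w_\Lambda(k,D)$. Then $k$ gives weight $\sigma(w)$ to keep $D$. If $w>0$, it gives weight $w-\sigma(w)$ to renew $(i,D)$, where $i$ represents its part. Its other weights are zero. Normalize the weights of $k$ to a probability vector $\pi_k$.

**(S3)** Repeat the following *round* until no member remains. Draw an option $o$ and a number $\theta\in[0,1]$ uniformly. The remaining members with $\pi_k(o)>\theta$, if there are any, leave and form a new batch at the child named by $o$. Its list is $\Lambda$ for keep $D$, and $\Lambda$ followed by $(i,D)$ for renew $(i,D)$. A batch that would have $h+1$ anchors is *discarded*.

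Step (S3) is the correlated sampling of Kleinberg and Tardos [16]. Whatever happened in earlier rounds, a remaining member $k$ takes option $o$ with probability $\pi_k(o)$. Two members leave in different rounds with probability

$$1-\frac{\sum_o\min(\pi_k(o),\pi_{k'}(o))}{\sum_o\max(\pi_k(o),\pi_{k'}(o))}\le\|\pi_k-\pi_{k'}\|_1. \tag{4.5}$$

There are at most $n(n+1)$ options, so the expected number of rounds is polynomial.

Call $w_\Lambda(k,C)$ the *current weight* of a member $k$. Keeping is possible only when $w>\tau$, and renewing only when $0<w<2\tau$. The initial weight is at least $\frac14$. Together with lemma 4.1(d), this gives the following invariant.

**(I)** The current weight is always at least $\tau(\Lambda)>0$. It is at least $4\tau(\Lambda)$ at the start and immediately after a renewal.

By lemma 4.1(a), the normalization in (S2) is therefore possible, and

$$\mathbb P(k\text{ moves to the child }D\mid\text{past})\le\frac{w_\Lambda(k,D)}{w_\Lambda(k,C)}. \tag{4.6}$$

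Define $Y_{kD}=1/w_{\Lambda'}(k,D)$ if $k$ belongs at some time to an undiscarded batch at $D$ with list $\Lambda'$. Otherwise let $Y_{kD}=0$.

**LEMMA 4.2**

At any time when $k$ is at a node $C\supseteq D$ with list $\Lambda$,

$$\mathbb E[Y_{kD}\mid\text{past}]\le1/w_\Lambda(k,C).$$

In particular, $\mathbb EY_{kD}\le4$.

*Proof*

Use induction on the distance from $C$ to $D$. The case $C=D$ is trivial. Otherwise let $C'$ be the child of $C$ that contains $D$. If $k$ moves there and is not discarded, its new weight is at least $w_\Lambda(k,C')$ by lemma 4.1(d). The conditional expectation of $Y_{kD}$ is then at most $1/w_\Lambda(k,C')$. Multiply by the probability in (4.6). □

The tree may have depth close to $n$. Nevertheless, the lists stay short.

**LEMMA 4.3**

With probability at least $7/8$, no batch is discarded.

*Proof*

Fix $k$ and $D$, and follow $k$ until it reaches $D$, leaves the path to $D$, or is discarded. While $k$ is on this path with $t$ anchors, put $\Phi=2^{t-1}w^0/w$. Here $w$ is its current weight, and $w^0$ is its weight just after it received its last anchor. Put $\Phi=0$ if $k$ leaves the path, and $\Phi=2^h$ if it is discarded on the path. Initially $\Phi=1$.

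By (4.6), a move does not increase $\mathbb E\Phi$ if the new weight is evaluated with the old list. If the move is a renewal, that weight is less than $2\tau\le w^0/2$, by (I). The corresponding value of $\Phi$ exceeds $2^t$, and adding the anchor lowers it to $2^t$. Thus $\mathbb E\Phi\le1$ throughout.

It follows that $k$ is discarded at $D$ with probability at most $2^{-h}$. Summing over $k$ and $D$ gives at most $2n^22^{-h}\le1/8$. □

### 4.4. COST AND LOAD

**LEMMA 4.4**

For distinct facilities $k,k'$, let $X$ be the distance between their final locations, or zero if either is discarded. Averaged also over the tree,

$$\mathbb EX=O(\log^3n)\sum_{j,l}b_{jl}\,y_{kk'}(j,l).$$

*Proof*

Fix the tree, and suppose that $k$ and $k'$ are in one batch at $C$ with list $\Lambda$. Let $u,u'$ be their weight vectors in (S2), before normalization.

The function $\sigma(w)$ is 2-Lipschitz, and $w-\sigma(w)$ is 1-Lipschitz. By lemma 4.1(b), the options for a child $D$ contribute at most $3(h+1)d_D(k,k')$ to $\|u-u'\|_1$, unless (S1) puts $k$ and $k'$ in different parts. In that case they contribute at most $2w_\Lambda(k,D)\le\mu(k\in D)$ more. This happens with probability $O(h\log n)J_D(k,k')$, and $J_D(k,k')\mu(k\in D)\le d_D(k,k')$. Hence

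$$\mathbb E\|u-u'\|_1=O(\log^2n)\sum_{D\text{ child of }C}d_D(k,k').$$

By lemma 4.1(a),

$$\|\pi_k-\pi_{k'}\|_1\le\frac{2\|u-u'\|_1}{\|u\|_1}\le\frac{2\|u-u'\|_1}{w_\Lambda(k,C)}.$$

Now use (4.5) and $\mathbb EY_{kC}\le4$. The probability that $k$ and $k'$ reach $C$ in one batch and leave it in different batches is $O(\log^2n)\sum_Dd_D(k,k')$, summed over the children of $C$. In that event $X\le\Delta(C)$. If they are never separated, then $X=0$. Therefore, given the tree,

$$\mathbb EX=O(\log^2n)\sum_C\Delta(C)\sum_{D\text{ child of }C}d_D(k,k').$$

For fixed locations $j,l$, the nodes containing exactly one of them form two paths below $j\vee l$. The labels of their parents sum to at most $4\Delta(j\vee l)$. So the double sum is at most $4\sum_{j,l}\Delta(j\vee l)\,y_{kk'}(j,l)$. Average over the tree using (F1). □

We bound the loads by viewing the batches as a branching process, in the spirit of [5].

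**LEMMA 4.5**

With probability at least $7/8$, no location receives more than $256h^2\ln(16n)$ facilities.

*Proof*

Fix the tree and a location $l$, and put $M=8/\delta=64h$.

Suppose that $k$ currently has the list $\Lambda$, with last anchor $(i,C)$. Every later list of $k$ contains this anchor. By lemma 4.1(c), lemma 4.2 and (I),

$$\mathbb P(k\text{ ends at }l\mid\text{past})\le\frac{\mu(k\in\{l\},\ i\in C)}{\tau(\Lambda)}.$$

Summing over $k$ and using (4.3), we obtain:

**(L)** Among any facilities that currently have the same list, the conditional expected number ending at $l$ is at most $M$.

For a batch $\beta$, let $N_\beta$ be the number of its members that end at $l$. Let $z_\beta$ be the conditional expectation of $N_\beta$ when $\beta$ is created. Then $z_\beta\le M$. Call $\beta$ a *founder* if it is the initial batch or was created by a renewal. Define

$$\lambda_t=\frac1{2M(h+t-1)}\quad(1\le t\le h+1),\qquad\lambda=\lambda_{h+1}=\frac1{4Mh}.$$

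We prove, by downward induction on $t$, that a founder with $t$ anchors satisfies

$$\mathbb E\exp(\lambda N_\beta)\le\exp(\lambda_tz_\beta), \tag{4.7}$$

where the expectation is conditional on its creation. The inequality holds for any $t$ if $\beta$ is discarded or at a leaf, because then $N_\beta=z_\beta$. This includes the case $t=h+1$.

For any other founder $\beta$, first process $\beta$ and all batches at internal nodes that descend from it by keep moves alone. Call their members *pending*. A batch created during this stage is an *exit* if it arises by a renewal or is at a leaf. The exits are processed afterwards, independently of each other. Each satisfies (4.7) with $\lambda_{t+1}$. Thus

$$\mathbb E\exp(\lambda N_\beta)\le\mathbb E\exp\Big(\lambda_{t+1}\sum_{\text{exits }\xi}z_\xi\Big). \tag{4.8}$$

At any time in the first stage, let $U$ be the conditional expected number of pending facilities that end at $l$. Let $V$ be the sum of $z_\xi$ over the exits still to be created. All pending facilities have the same list, so $U\le M$ by (L). We claim that

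$$\mathbb E[\exp(\lambda_{t+1}V)\mid\text{past}]\le1+\lambda_tU. \tag{4.9}$$

The number of rounds that move some facility is bounded, so we use backward induction on these rounds. When nothing is pending, $U=V=0$. Otherwise, let $z$ be the value $z_\xi$ of the exit created by the next such round, or zero if it creates none. Let $U'$ be the new value of $U$. Then $z,U'\le M$ and $\mathbb E[z+U'\mid\text{past}]=U$. Since $1/\lambda_{t+1}=1/\lambda_t+2M$,

$$(e^{\lambda_{t+1}z}-1)(1+\lambda_tU')\le\frac{\lambda_{t+1}z\,(1+\lambda_tM)}{1-\lambda_{t+1}M}=\lambda_tz.$$

Hence $e^{\lambda_{t+1}z}(1+\lambda_tU')\le1+\lambda_t(z+U')$. Taking expectations proves (4.9).

At the start of the stage $U=z_\beta$, so (4.8) and (4.9) give (4.7). For the initial batch, the right side of (4.7) is at most $e^{1/(2h)}\le2$. By Markov's inequality, $l$ receives more than $4Mh\ln(16n)$ facilities with probability at most $1/(8n)$. Sum over $l$. □

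*Proof of theorem 4.1(b)*

By lemmas 4.3 and 4.5, with probability at least $3/4$ every facility is placed and every location receives $O(\log^3n)$ facilities. Since $A$ is nonnegative, lemma 4.4 and (4.2) bound the expected cost among the placed facilities by $O(\log^3n)\,\mathrm{TRB}$. The cost exceeds four times this bound with probability at most $1/4$. □

Subproblems in branch-and-bound also contain linear costs. The theorem extends to them.

**COROLLARY 4.1**

Theorem 4.1 remains true if nonnegative costs $e_{ij}$ for placing $i$ at $j$ are added to $f$ and to the entries $c_{ii}(j,j)$.

Consequently, consider a feasible instance of capacitated metric labeling [3] with integer capacities and $N$ vertices and labels in total. In expected polynomial time, with probability at least $1/2$, one finds a labeling that costs $O(\log^3N)$ times the optimum and exceeds each capacity by a factor $O(\log^3N)$.

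*Proof*

By lemmas 4.1(c) and 4.2, facility $i$ ends at $j$ with probability at most $\frac12x_{ij}\,\mathbb EY_{i\{j\}}\le2x_{ij}$. So the expected linear cost is at most twice its value in (4.2), and the rest of the proof is unchanged.

For the second statement, truncate the capacities at the number of vertices. Replace a label of capacity $u$ by $u$ coincident locations, and pad with facilities of zero flow and cost. This gives $n=O(N^2)$. □

## 5. Comparison with the partition bounds

Theorem 4.1(b) fails by a polynomial factor if only pair reductions are allowed.

**THEOREM 5.1**

For all large $n$, there is a 0–1 flow matrix such that, with $b_{jl}=|j-l|$, every pair reduction gives a bound of at most $16n$, while $f^*_\rho=\Omega(n^2/\rho)$ for $1\le\rho\le n/2$.

*Proof*

Let $A$ be the adjacency matrix of a 4-regular expander. Visit the odd locations in increasing order and then the even ones in decreasing order. This gives a cycle whose edges have length at most 2. Its square $H$ is 4-regular and has edges of length at most 4.

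Put $x_{ij}=y_{ii}(j,j)=1/n$. For $i\ne k$ and $j\ne l$, put

$$y_{ik}(j,l)=\begin{cases}1/(4n)&\text{if }a_{ik}=1\text{ and }jl\in E(H),\\ 1/(n(n-5))&\text{if }a_{ik}=0\text{ and }jl\notin E(H).\end{cases}$$

Let all other entries be zero. Then $(x,y)\in Q$ and $y_{ik}(j,l)=y_{ki}(l,j)$. So $\langle r,y\rangle=0$ for every pair reduction $r$, and (4.1) gives $\mathrm{GL}(c-r)\le\langle c,y\rangle\le16n$.

In a placement with at most $\rho$ facilities per location, at least $\lfloor n/(2\rho)\rfloor$ gaps between consecutive locations have $n/4$ or more facilities on each side. By expansion, $\Omega(n)$ edges cross each of these gaps. □

On these instances, GLB, all the partition bounds of [19] and the Adams–Johnson bound are $O(n)$. By theorem 4.1, $\mathrm{TRB}=\Omega(n^2/\log^6n)$.

## 6. Concluding remarks

For metric instances, passing from pairs to triples of facilities changes the bicriteria accuracy of the reduced Gilmore–Lawler bound from polynomial to polylogarithmic. The guarantee does not depend on the range of the flows or the distances. It does not bound $f^*/\mathrm{TRB}$, and corollary 3.1 rules out even a ratio of $2^n$ for any polynomial-time bound, unless P = NP.

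The results are asymptotic, and we report no computations. The program (4.2) is far more expensive than the $O(n^3)$ bounds tested in [19]. It would be useful to know whether a much smaller family of reductions has the same guarantee. It also remains to close the gap between $(\log n)^{1-\varepsilon}$ and $\log^3n$ for the number of facilities per location.

## References

[1] W.P. Adams, M. Guignard, P.M. Hahn and W.L. Hightower, A level-2 reformulation–linearization technique bound for the quadratic assignment problem, Euro. J. Oper. Res. 180 (2007).

[2] W.P. Adams and T.A. Johnson, Improved linear programming-based lower bounds for the quadratic assignment problem, DIMACS Ser. Discr. Math. Theor. Comp. Sci. 16 (1994).

[3] M. Andrews, M. Hajiaghayi, H. Karloff and A. Moitra, Capacitated metric labeling, Proc. SODA (2011).

[4] S. Arora, A. Frieze and H. Kaplan, A new rounding procedure for the assignment problem with applications to dense graph arrangement problems, Math. Progr. 92 (2002).

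[5] N. Bansal, K.-W. Lee, V. Nagarajan and M. Zafer, Minimum congestion mapping in a cloud, SIAM J. Comput. 44 (2015).

[6] Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, Proc. FOCS (1996).

[7] C. Chekuri and S. Khanna, On multidimensional packing problems, SIAM J. Comput. 33 (2004).

[8] A. Dahan, M. Grohe, D. Neuen and T. Novotný, Robust graph isomorphism, quadratic assignment and VC dimension, arXiv:2604.12584 (2026).

[9] J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. Syst. Sci. 69 (2004).

[10] P. Gilmore, Optimal and suboptimal algorithms for the quadratic assignment problem, J. SIAM 10 (1962).

[11] M. Hajiaghayi, T. Johnson, M.R. Khani and B. Saha, Hierarchical graph partitioning, Proc. SPAA (2014).

[12] R. Hassin, A. Levin and M. Sviridenko, Approximating the minimum quadratic assignment problems, ACM Trans. Algorithms 6 (2009).

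[13] D. Hou, T.P.D. Nguyen and K.-C. Toh, QUADS: an SDP-based branch-and-bound solver for the quadratic assignment problem, arXiv:2611.37131 (2026).

[14] S.E. Karisch and F. Rendl, Lower bounds for the quadratic assignment problem via triangle decompositions, Math. Progr. 71 (1995).

[15] S. Khot, Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring, Proc. FOCS (2001).

[16] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002).

[17] R. Krauthgamer, J. Naor, R. Schwartz and K. Talwar, Non-uniform graph partitioning, Proc. SODA (2014).

[18] E. Lawler, The quadratic assignment problem, Manag. Sci. 9 (1963).

[19] Y. Li, P.M. Pardalos, K.G. Ramakrishnan and M.G.C. Resende, Lower bounds for the quadratic assignment problem, Ann. Oper. Res. 50 (1994) 387–410.

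[20] K. Makarychev and Y. Makarychev, Nonuniform graph partitioning with unrelated weights, Proc. ICALP (2014).

[21] K. Makarychev, R. Manokaran and M. Sviridenko, Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm, arXiv:1403.7721 (2014).

[22] E. Marczewski and H. Steinhaus, On a certain distance of sets and the corresponding distance of functions, Colloq. Math. 6 (1958).

[23] M. Queyranne, Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems, Oper. Res. Lett. 4 (1986).

[24] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, Proc. STOC (2008).

[25] D. Rotter and J. Vygen, d-dimensional arrangement revisited, Inform. Process. Lett. 113 (2013).

[26] S. Sandeep, Almost optimal inapproximability of multidimensional packing problems, Proc. FOCS (2021).

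[27] Q. Zhao, S.E. Karisch, F. Rendl and H. Wolkowicz, Semidefinite programming relaxations for the quadratic assignment problem, J. Comb. Optim. 2 (1998).

[28] D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number, Theory Comput. 3 (2007).
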